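# Exact Asymptotics in Testing Between Two Outlier Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

One of $e^{nR}$ independent length-$n$ sequences, at an unknown position, is IID according to either $Q_0$ or $Q_1$, while the others are IID according to $P$. Wang found the Chernoff-Stein-type exponent for deciding between the two possibilities when the alphabet is finite and $P\ll Q_1$. We remove both restrictions. The formula persists at every rate but one, where the exponent can jump as the permitted type-I error probability crosses $1-1/e$. Under mild conditions, we then determine the optimal error probability itself up to a constant factor, and up to a factor $1+o(1)$ outside a few boundary cases. The conditions hold at every rate for strictly positive distributions on a finite alphabet with $Q_0\ne Q_1$.

## 1 Introduction

Suppose a sequence $X^n$ is independent and identically distributed (IID) according to $Q_0$ under hypothesis $\mathsf H_0$ and according to $Q_1$ under $\mathsf H_1$. Let $\beta_n^*(\alpha)$ be the least error probability under $\mathsf H_1$ among tests whose error probability under $\mathsf H_0$ is at most $\alpha\in(0,1)$. The Chernoff-Stein lemma [1] identifies its exponent as $D(Q_0\|Q_1)$. Strassen [2] obtained the sharper statement

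$$-\log\beta_n^*(\alpha)=nD(Q_0\|Q_1)+\sqrt{nV_1}\,\Phi^{-1}(\alpha)+\tfrac12\log n+O(1),\tag{1}$$

where $V_1$ is the variance of the log-likelihood ratio and $\Phi$ is the standard normal distribution function. The bounded term is also known [2], [3]. All logarithms in this paper are natural.

Wang [4] considered the same decision when $X^n$, now called the outlier, is hidden among exponentially many background sequences that are IID $\sim P$. For a finite alphabet and $P\ll Q_1$, the main theorem of [4] gives the optimal error probability up to a factor $e^{o(n)}$. The direct part adapts a decision rule of Kochman and Wang [5], and the converse uses a notion of typical ensembles. We know of no later refinement.

We strengthen that theorem in two ways. Theorem 1 gives the exponent for arbitrary distributions on an arbitrary alphabet, and shows that the strong converse can fail at exactly one rate. Theorems 3 and 4 replace the factor $e^{o(n)}$ by a bounded factor and, outside boundary cases, by $1+o(1)$. The resulting expansion can differ markedly from (1). At high rates it has no $\sqrt n$ term, and the coefficient of $\log n$ can vary continuously with the rate.

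Unlike in outlier hypothesis testing [6], the outlier need not be located. The closest relatives of the problem are detection problems with a random codebook. Error exponents for these are studied by Weinberger and Merhav [7] and by Weinberger and Kochman [8]. Chen and Cao [9] find the limiting total variation distance when the two hypotheses differ by order $n^{-1/2}$.

We analyze the likelihood ratio directly, as in the information-spectrum method [10]. The background enters it through partition functions of a random energy model [11]. Their growth rate and their stable or semistable limit laws are known from Bovier, Kurkova, and Löwe [12], Cranston and Molchanov [13], Khorunzhiy [14], and Kabluchko [15]. We rederive these facts because we need weaker hypotheses and tail bounds that are uniform in $n$. Related limit laws appear in other detection problems [16], [17]. The new part is the interaction between the two partition functions and the outlier, which must be controlled down to probabilities of order $n^{-1/2}$.

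Section 2 states the problem and the results. Section 3 collects classical tools, and Section 4 studies the likelihood ratio of an ensemble. Section 5 derives the exponent, Section 6 derives the refined asymptotics, and Section 7 lists what remains open.

## 2 Setup and Results

Let $P,Q_0,Q_1$ be probability measures on a measurable space, with densities $p,q_0,q_1$ relative to a common measure. Fix $R>0$ and put $M\triangleq\lceil e^{nR}\rceil$. We observe $X^n(1),\ldots,X^n(M)$. Given a uniformly distributed and unobserved index $K$, these sequences are independent. Under $\mathsf H_i$, the sequence $X^n(K)$ is IID $\sim Q_i$ and the others are IID $\sim P$.

Let $\beta_n(\alpha)$ be the least error probability under $\mathsf H_1$ among possibly randomized tests whose error probability under $\mathsf H_0$ is at most $\alpha\in(0,1)$. Define

$$D_0\triangleq D(Q_0\|P),\qquad E_R\triangleq\inf_{P':\,D(P'\|P)\le R}D(P'\|Q_1),\qquad R_0\triangleq-\log P[q_1>0],$$

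$$\theta_1\triangleq D(Q_0\|Q_1),\qquad \theta_2\triangleq(D_0-R)^++E_R.\tag{2}$$

Infinite values are allowed. The quantity $E_R$ is Hoeffding's exponent [18], and $R_0=0$ if and only if $P\ll Q_1$. If $R\ge D_0$, then $Q_0$ is feasible in the infimum, so $\theta_2=E_R\le\theta_1$.

**Theorem 1.** *For all $P,Q_0,Q_1$ and all $R>0$,*

$$\lim_{n\to\infty}-\frac1n\log\beta_n(\alpha)=\begin{cases}\min\{\theta_1,\theta_2\},& R\ne R_0\ \text{ or }\ \alpha<1-1/e,\\ \theta_1,& R=R_0\ \text{ and }\ \alpha>1-1/e.\end{cases}\tag{3}$$

*Proof.* See Section 5. ∎

**Remark 2.** The theorem of [4] is the case of a finite alphabet with $R_0=0$. The two lines of (3) can differ. Take $P=(\frac14,\frac14,\frac12)$, $Q_0=(1,0,0)$, $Q_1=(\frac14,\frac34,0)$, and $R=R_0=\log2$. As $\alpha$ crosses $1-1/e$, the exponent jumps from $\log2+\frac12\log\frac43$ to $\log4$.

For the finer results, let $R>R_0$. Put $U\triangleq\log(q_1/p)$ and, for $0\le t\le1$,

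$$\psi(t)\triangleq\log\mathbb E_P\big[e^{tU}\mathbf 1\{q_1>0\}\big],\qquad dP_t\triangleq e^{tU-\psi(t)}\mathbf 1\{q_1>0\}\,dP.\tag{4}$$

Let $R_1\triangleq D(P_1\|P)$, which equals $D(Q_1\|P)$ when $Q_1\ll P$. Define $s$ and $\kappa$ as follows.

- If $R<R_1$, then $s\in(0,1)$ is the unique solution of $D(P_s\|P)=R$, and $\kappa\triangleq1/(2s)$.
- If $R\ge R_1$, then $s\triangleq1$ and $\kappa\triangleq0$.

We use two assumptions.

**(H1)** $R>R_0$. If $R=R_1$, then $U$ has finite variance under $P_1$.

**(H2)** If $R\le D_0$, then under $Q_0$ the variables $\log(q_0/q_1)$ and $\log(q_0/p)$ have finite third absolute moments and positive variances $V_1$ and $V_2$.

Both hold for every $R>0$ when the alphabet is finite, the three distributions are strictly positive, and $Q_0\ne Q_1$.

We distinguish five regimes. When $R\neq D_0$, we are in regime

- **(a)** if $R<D_0$ and $\theta_1<\theta_2$;
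- **(b)** if $R<D_0$ and $\theta_2<\theta_1$;
- **(c)** if $R>D_0$;
- **(d)** if $R<D_0$ and $\theta_1=\theta_2$.

When $R=D_0$, the regime also depends on $\alpha$:

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| $\theta_2<\theta_1$ | (c) | (e) | (b) |
| $\theta_2=\theta_1$ | (a) | (a) | (c) |

Write $z\triangleq\Phi^{-1}(\alpha)$ and $\varphi\triangleq\Phi'$. In regime (d), let $(G_1,G_2)$ be a centered Gaussian pair with the covariance of $(\log(q_0/q_1),\log(q_0/p))$ under $Q_0$. Let $b(\eta)$ be the $\alpha$-quantile of $\min\{G_1,G_2+\eta\}$.

**Theorem 3.** *Under (H1) and (H2), for every $\alpha\in(0,1)$,*

$$-\log\beta_n(\alpha)=n\min\{\theta_1,\theta_2\}+\Delta_n+O(1),\tag{5}$$

*where*

$$\Delta_n=\begin{cases}\sqrt{nV_1}\,z+\frac12\log n&\text{in (a)},\\[2pt] \sqrt{nV_2}\,z+(\frac12+\kappa)\log n&\text{in (b)},\\[2pt] \kappa\log n&\text{in (c)},\\[2pt] \sqrt n\,b(\kappa n^{-1/2}\log n)+\frac12\log n&\text{in (d)},\\[2pt] (\frac12+\kappa)\log n+(\frac1s-1)\log\log n-\mathbf 1\{s<1\}\log\log\log n&\text{in (e)}.\end{cases}$$

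To state the constants we need some more notation. A nondegenerate random variable is *lattice with span $h$* if it takes values in some $u_0+h\mathbb Z$ and $h>0$ is maximal. A sum of $n$ IID copies is then carried by $nu_0+h\mathbb Z$. Put

$$c_n\triangleq e^{n(R-E_R)}n^{-\kappa}.\tag{6}$$

Let $Z_n\triangleq1$ if $R>R_1$, and $Z_n\triangleq\frac12$ if $R=R_1$. If $R<R_1$, let $Z_n$ be the positive infinitely divisible variable with

$$-\log\mathbb Ee^{-\lambda Z_n}=\frac1{\sqrt{2\pi\psi''(s)}}\int\big(1-e^{-\lambda e^y}\big)e^{-sy}\,\nu_n(dy).\tag{7}$$

Here $\nu_n$ is Lebesgue measure if $U$ is nonlattice under $P_s$. If $U$ has span $h$, then $\nu_n$ puts mass $h$ on each point of the lattice carrying $\sum_{k=1}^nU(X_k)-\log c_n$, where $X^n$ is IID $\sim P_s$.

In regime (b), let $\mu_3$ be the third central moment of $\log(q_0/p)$ under $Q_0$, and put $\chi\triangleq\mu_3(1-z^2)/(6V_2)$. If $\log(q_0/p)$ is nonlattice, let $\rho_n(u)\triangleq u$. Otherwise consider the lattice carrying $\sum_{k=1}^n\log(q_0/p)(X_k)-nD_0-\sqrt{nV_2}\,z$, where $X^n$ is IID $\sim Q_0$. Let $\rho_n(u)$ be the midpoint of the cell $(l,l+h]$ of this lattice that contains $u$.

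We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio stays between two positive constants.

**Theorem 4.** *Assume (H1) and (H2).*

1. *In regime (a), $\beta_n(\alpha)\sim\beta_n^*(\alpha)$, except possibly when $R=D_0$ and $\alpha=1/2$.*
2. *In regime (b),*
$$\beta_n(\alpha)\sim\frac{\varphi(z)}{\sqrt{V_2}}\,J_n\,e^{-n\theta_2-\Delta_n},\qquad J_n\triangleq\int_{-\infty}^\infty\big(\mathbb E\rho_n(y+\log Z_n)+\chi\big)^+e^{-y}\,dy.\tag{8}$$
3. *In regime (c),*
$$\beta_n(\alpha)\sim I_n(\alpha')\,n^{-\kappa}e^{-n\theta_2},\qquad I_n(a)\triangleq\int_0^\infty\big(\Pr[Z_n>v]-a\big)^+dv.\tag{9}$$
*Here $\alpha'=\alpha$ if $R>D_0$. If $R=D_0$, then $\alpha'=2\alpha$ for $\alpha<1/2$ and $\alpha'=2\alpha-1$ for $\alpha>1/2$.*

*Proof of Theorems 3 and 4.* See Section 6. ∎

**Remark 5.** If $R<R_1$ and $U$ is nonlattice, then $Z_n$ has a fixed $s$-stable law:

$$\mathbb Ee^{-\lambda Z_n}=e^{-A\lambda^s},\qquad A=\frac{\Gamma(1-s)}{s\sqrt{2\pi\psi''(s)}}.$$

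If $\log(q_0/p)$ is nonlattice too, then $J_n=e^{\chi+\mathbb E\log Z_n}=A^{1/s}e^{\chi+\gamma(1/s-1)}$, where $\gamma$ is Euler's constant. In regime (d) with a nonsingular covariance, the implicit function theorem shows that $b$ is smooth with $0<b'(0)<1$. In that case $\Delta_n=\sqrt n\,b(0)+(\frac12+\kappa b'(0))\log n+o(1)$.

**Remark 6.** Let $P=Q_0=\mathcal N(0,1)$, $Q_1=\mathcal N(m,1)$, and $R<m^2/2$. Then (9) reads

$$\beta_n(\alpha)\sim I(\alpha)\,n^{-|m|/\sqrt{8R}}\,e^{-n(|m|-\sqrt{2R})^2/2},$$

where $I=I_n$ does not depend on $n$. The power $n^{-1/(2s)}$ is the one known from ordinary testing with an exponentially small type-I error [19].

**Remark 7.** The tests in [4] are deterministic. So is the test that achieves (3). For Theorems 3 and 4, suppose that some set $\mathcal B$ has $0<P(\mathcal B)<1$. Recording which observed components lie in $\mathcal B$ splits the sample space into cells of $\mathsf H_0$-probability at most $\epsilon_n=\max\{P(\mathcal B),1-P(\mathcal B)\}^{n(M-1)}$. Breaking ties cell by cell gives a deterministic Neyman-Pearson test with level in $[\alpha-\epsilon_n,\alpha]$. Since $\beta_n$ is convex in $\alpha$, this test loses at most $\epsilon_n/\alpha$, which is doubly exponentially small. Both theorems therefore hold for deterministic tests as well.

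## 3 Review of Normal Approximation and Optimal Tests

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Estimates are asserted for all large $n$.

**Proposition 8** ([20, Ch. XVI], [21]). *Let $\Sigma_n$ be a sum of $n$ IID variables with mean zero, variance $V>0$, finite third absolute moment, and third moment $\mu_3$.*

1. *(Berry-Esseen) Uniformly in $t$, $\Pr[\Sigma_n<t\sqrt{nV}]=\Phi(t)+O(n^{-1/2})$. For IID vectors in $\mathbb R^2$ with finite third moments, the same error bound holds uniformly over quadrants, relative to the Gaussian law with the same covariance. (A singular covariance reduces to the scalar case.)*
2. *(Esseen) The expansion*
$$\Pr[\Sigma_n<t\sqrt{nV}]=\Phi(t)+\frac{\mu_3(1-t^2)\varphi(t)}{6V^{3/2}\sqrt n}+o(n^{-1/2})$$
*holds uniformly in $t$ in the nonlattice case. In the lattice case it holds uniformly over those $t$ for which $t\sqrt{nV}$ is the midpoint of a lattice cell.*

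We need two consequences of part 2. First, define $\rho_n$ and $\chi$ for $\Sigma_n$ as in Section 2. Taylor expansion gives, uniformly for $|u|\le C\log n$,

$$\sqrt n\Big(\Pr\big[\Sigma_n<\sqrt{nV}z+u\big]-\alpha\Big)=\frac{\varphi(z)}{\sqrt V}\big(\rho_n(u)+\chi\big)+o(1),\tag{10}$$

and $\rho_n(u)-u$ is bounded. Second, taking differences gives the local limit theorem. If $x_n=o(\sqrt n)$ and $f$ is continuous with compact support, then

$$\sqrt{2\pi nV}\,\mathbb Ef(\Sigma_n-x_n)-\int f\,d\nu_n\to0.\tag{11}$$

Here $\nu_n$ is Lebesgue measure in the nonlattice case. In the lattice case it is $h$ times counting measure on the lattice carrying $\Sigma_n-x_n$.

**Proposition 9** (Neyman-Pearson). *Let two hypotheses have densities $f_0,f_1$, and let $\ell=\log(f_0/f_1)$. With probabilities taken under $\mathsf H_0$, the least error probability under $\mathsf H_1$ at level $\alpha$ is*

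$$\int_0^\infty\big(\Pr[e^{-\ell}>u]-\alpha\big)^+du=\int_{-\infty}^\infty\big(\Pr[\ell<x]-\alpha\big)^+e^{-x}\,dx.\tag{12}$$

*Proof.* Suppose a test accepts $\mathsf H_0$ with probability $\phi$, where $\mathbb E\phi\ge1-\alpha$. Its error probability under $\mathsf H_1$ is at least $\mathbb E[\phi e^{-\ell}]=\int_0^\infty\mathbb E[\phi\mathbf 1\{e^{-\ell}>u\}]\,du$. The integrand is at least $(\Pr[e^{-\ell}>u]-\alpha)^+$. The randomized threshold test of level exactly $\alpha$ gives equality throughout. ∎

We shall use (12) as follows. For a centering sequence $a_n$, put

$$H_n(y)\triangleq\sqrt n\,\big(\Pr[\ell<a_n+y]-\alpha\big).$$

This function is nondecreasing and at most $\sqrt n$. Hence the optimal error probability $\beta_n$ satisfies

$$\sqrt n\,e^{a_n}\beta_n=\int_{-\infty}^{\log n}H_n(y)^+e^{-y}\,dy+O(n^{-1/2}).\tag{13}$$

Suppose that, uniformly for $|y|\le\log n$,

$$H_n(y)=w_n(y)\,y+O(1)\quad\text{with}\quad c\le w_n(y)\le C.\tag{14}$$

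Then $H_n^+$ vanishes below a fixed point, exceeds $1$ above another fixed point, and is $O(1+|y|)$ on the range of integration. Thus $\beta_n\asymp e^{-a_n}/\sqrt n$, and dominated convergence applies in (13).

## 4 The Likelihood Ratio of an Ensemble

Under $\mathsf H_i$, the ensemble has density

$$\frac1M\sum_{j=1}^Mq_i^n(x^n(j))\prod_{k\ne j}p^n(x^n(k)),$$

where $q_i^n$ and $p^n$ are product densities. The log-likelihood ratio $\ell$ is symmetric in the $M$ sequences. We may therefore compute its law under $\mathsf H_0$ with $K=1$, and all probabilities below refer to this situation unless stated otherwise. Put $L_i\triangleq q_i^n/p^n$ and

$$S\triangleq\log\frac{q_0^n}{q_1^n}(X^n(1)),\qquad T\triangleq\log\frac{q_0^n}{p^n}(X^n(1)),\qquad W_i\triangleq\sum_{j=2}^ML_i(X^n(j)).$$

The variables $S$ and $T$ take values in $(-\infty,\infty]$, and $(S,T)$ is independent of $(W_0,W_1)$. Dividing both ensemble densities by $q_0^n(X^n(1))\prod_{j\ge2}p^n(X^n(j))$ gives

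$$\ell=\log\big(1+e^{-T}W_0\big)-\log\big(e^{-S}+e^{-T}W_1\big).\tag{15}$$

We first check that $s$ is well defined. Let $R_0<\infty$. The function $\psi$ is convex and continuous on $[0,1]$, smooth on $(0,1)$, and $\psi(0)=-R_0$. For $0<t<1$,

$$D(P_t\|P)=t\psi'(t)-\psi(t),\qquad D(P_t\|Q_1)=(t-1)\psi'(t)-\psi(t).$$

As $t\downarrow0$, the first expression tends to $R_0$, because $\psi(t)-\psi(0)\le t\psi'(t)\le\psi(2t)-\psi(t)$. As $t\uparrow1$ it tends to $R_1$, by monotone convergence for $U^+$ and bounded convergence for $U^-$. Its derivative is $t\psi''(t)$, which is positive unless $U$ is $P_0$-almost surely constant, and in that case $R_0=R_1$. So $s$ is well defined for $R>R_0$. Whether $s<1$ or $s=1$, we have

$$D(P_s\|P)\le R,\qquad D(P_s\|Q_1)=R-\frac{R+\psi(s)}s.\tag{16}$$

**Proposition 10.**

1. *If $R<R_0$, then $E_R=\infty$ and $\Pr[W_1=0]\to1$.*
2. *If $R=R_0$, then $\Pr[W_1=0]\to1/e$. Conditionally on $W_1>0$, we have $\frac1n\log W_1\to R-E_R$ in probability.*
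3. *If $R>R_0$, then $E_R=D(P_s\|Q_1)<\infty$ and $\frac1n\log W_1\to R-E_R$ in probability.*

*Proof.* Let $\mathcal A=\{q_1>0\}$. If $D(P'\|Q_1)<\infty$, then $P'(\mathcal A)=1$. Hence $D(P'\|P)\ge R_0$, and for finite $R_0$ equality holds only if $P'=P_0=P(\cdot\,|\mathcal A)$. The number $N$ of background sequences in $\mathcal A^n$ is binomial with parameters $M-1$ and $e^{-nR_0}$. Also, $W_1>0$ exactly when $N>0$. Part 1 follows.

If $R=R_0$, then $E_R=D(P_0\|Q_1)$, and $N$ converges in law to a Poisson variable of mean $1$. Given $N$, the sequences in $\mathcal A^n$ are IID $\sim P_0$. For each of them, the law of large numbers gives $\frac1n\log L_1\to\mathbb E_{P_0}U=R-E_R$, possibly $-\infty$. This proves part 2.

Let $R>R_0$. Since $s\le1$, we have $\mathbb EW_1^s\le(M-1)e^{n\psi(s)}\le e^{n(R+\psi(s))}$. By Markov's inequality and (16), for each $\delta>0$, with probability tending to one,

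$$\tfrac1n\log W_1\le R-D(P_s\|Q_1)+\delta.$$

For a lower bound, take $P'$ with $d=D(P'\|P)<R$ and $d'=D(P'\|Q_1)<\infty$, and let $0<\delta<R-d$. Let $\mathcal B_n$ be the set of sequences on which the normalized log-likelihood ratios of $P'$ to $P$ and of $P'$ to $Q_1$ lie within $\delta$ of $d$ and $d'$, respectively. Its probability under $P'$ tends to one, so its probability under $P$ is at least $\frac12e^{-n(d+\delta)}$.

By Chebyshev's inequality, with probability tending to one, $\mathcal B_n$ contains at least $\frac18e^{n(R-d-\delta)}$ background sequences. Each has $L_1\ge e^{n(d-d'-2\delta)}$. Thus $W_1\ge\frac18e^{n(R-d'-3\delta)}$.

We can take $d'$ arbitrarily close to $E_R$. Indeed, mix a near-minimizer with a small multiple of some $P_t$, $0<t<1$, for which $D(P_t\|P)<R$, and use convexity of relative entropy. Since $E_R\le D(P_s\|Q_1)$ by (16), the upper and lower bounds together prove part 3. ∎

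The next proposition describes $W_1$ on the scale (6). Put

$$\zeta_n\triangleq W_1/c_n,\qquad v_n\triangleq(\log n)^{1-1/s}.$$

**Proposition 11.** *Assume (H1).*

1. *$\Pr[\zeta_n>v]\le Cv^{-s}$ for all $v>0$, and $\Pr[|\log\zeta_n|>x]\le Ce^{-sx}$ for $0\le x\le\sqrt n$. The latter bound holds for $Z_n$ for all $x\ge0$.*
2. *There are constants $c_1,C_1>0$ such that $\Pr[\zeta_n\le c_1v_n]\le1/n$ and $\Pr[\zeta_n\le C_1v_n]\ge n^{-1/4}$.*
3. *Every subsequence has a further subsequence along which $\zeta_n$ and $Z_n$ converge in law to the same variable $Z$, with $0<Z<\infty$ almost surely.*

*Proof.* For $\lambda>0$, let $g_n(\lambda)=(M-1)\,\mathbb E\big[1-e^{-\lambda L_1(X^n(2))/c_n}\big]$. Then

$$\mathbb Ee^{-\lambda\zeta_n}=\Big(1-\frac{g_n(\lambda)}{M-1}\Big)^{M-1}.\tag{17}$$

Let $Y_n=\sum_{k=1}^nU(X_k)-\log c_n$ with $X^n$ IID $\sim P_s$, and let $f(y)=(1-e^{-e^y})e^{-sy}$. By (16) and Proposition 10, $s\log c_n=n(R+\psi(s))-\kappa s\log n$. Changing measure from $P$ to $P_s$ therefore gives

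$$g_n(\lambda)=(M-1)e^{-nR}\,\lambda^s\,n^{\kappa s}\,\mathbb Ef(Y_n+\log\lambda),$$

where $(M-1)e^{-nR}\to1$. We claim that

$$g_n(\lambda)\le C\lambda^s\quad(\lambda>0),\qquad g_n(\lambda)\ge c\lambda^s\quad(1\le\lambda\le e^{\sqrt n}),\tag{18}$$

and that $g_n(\lambda)+\log\mathbb Ee^{-\lambda Z_n}\to0$ for each fixed $\lambda$.

*Case $s<1$.* Here $n^{\kappa s}=\sqrt n$. The variable $Y_n$ has mean $\kappa\log n$ and variance $n\psi''(s)>0$, and its summands have all moments. By the Berry-Esseen bound, $Y_n$ falls in any given unit interval with probability at most $C/\sqrt n$. The same bound gives a fixed $h_0$ such that $\Pr[y\le Y_n\le y+h_0]\ge1/\sqrt n$ for all $|y|\le\sqrt n$.

Now $f(y)\le\min\{e^{(1-s)y},e^{-sy}\}$, and $f$ is bounded away from zero on $[0,h_0]$. This proves (18). For the convergence, apply (11) to compactly supported truncations of $f$. The bound on unit intervals makes the discarded part uniformly small.

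*Case $s=1$.* Here $f\le1$, $f\ge\frac12$ on $(-\infty,0]$, $f(-\infty)=1$, and $f(\infty)=0$. The variable $Y_n$ is a sum of $n$ IID terms with mean $R_1-R$. If $R>R_1$, apply the law of large numbers. If $R=R_1$, apply the central limit theorem; the variance is finite by (H1) and positive because $R_1>R_0$. In both situations $\Pr[Y_n\le-\sqrt n]\ge c$, which proves (18). Moreover, $g_n(\lambda)$ tends to $\lambda$ and to $\lambda/2$, respectively. The claim is proved.

By (17), $1-g_n(\lambda)\le\mathbb Ee^{-\lambda\zeta_n}\le e^{-g_n(\lambda)}$. Hence

$$(1-e^{-1})\Pr[\zeta_n>v]\le g_n(1/v),\qquad \Pr[\zeta_n\le v]\le e^{\lambda v-c\lambda^s}\quad(1\le\lambda\le e^{\sqrt n}).$$

Taking $\lambda=1/v$ in the second bound gives part 1 for $\zeta_n$. The same argument applies to $Z_n$, since $-\log\mathbb Ee^{-\lambda Z_n}$ lies between $c\lambda^s$ and $C\lambda^s$ for all $\lambda>0$. Part 3 follows from these tail bounds and the convergence of the Laplace transforms.

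For the first bound of part 2, choose $\lambda$ with $c\lambda^s=2\log n$, and take $v=\lambda^{-1}\log n$. For the second, choose $\lambda$ with $C\lambda^s=\frac1{10}\log n$, and again take $v=\lambda^{-1}\log n$. Then (17) and (18) give

$$\Pr[\zeta_n\le v]\ge\mathbb Ee^{-\lambda\zeta_n}-e^{-\lambda v}\ge e^{-2g_n(\lambda)}-\tfrac1n\ge n^{-1/5}-\tfrac1n.$$

In both cases $v$ is a constant multiple of $v_n$. ∎

Finally we treat $W_0$. Put $\omega_n\triangleq e^{-nR}W_0$ and $T'\triangleq T-nR$. We always have $\mathbb E\omega_n\le1$.

**Proposition 12.** *If $R>D_0$, then $\omega_n\to1$ in probability. If $R=D_0$ and (H2) holds, then $\omega_n\to\frac12$ in probability and, for some constant $c_0>0$,*

$$\Pr[\omega_n\le c_0]\le1/n,\qquad\Pr[\omega_n>2]=O(n^{-1/2}).$$

*Proof.* Apply Proposition 11 with $Q_0$ in place of $Q_1$. Then $P_1$, $R_1$, $s$, and $c_n$ become $Q_0$, $D_0$, $1$, and $e^{nR}$. Assumption (H1) holds because $-\log P[q_0>0]\le D_0$, with strict inequality when $V_2>0$. This gives everything but the last bound.

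The probability that some summand of $\omega_n$ exceeds $1$ is at most $\mathbb E[e^{-T'}\mathbf 1\{T'>0\}]$. With such summands deleted, the sum has mean at most $1$ and variance at most $\mathbb E[e^{T'}\mathbf 1\{T'\le0\}]$. Chebyshev's inequality gives $\Pr[\omega_n>2]\le\mathbb Ee^{-|T'|}$, which is $O(n^{-1/2})$ by the Berry-Esseen bound. ∎

## 5 Proof of the Exponent Formula

The summands of $S$ and $T$ have integrable negative parts. Hence $S/n\to\theta_1$ and $T/n\to D_0$ in probability, also when the limits are infinite. Moreover, in probability,

$$\tfrac1n\log\big(1+e^{-T}W_0\big)\to(R-D_0)^+.$$

This follows from $\mathbb E\omega_n\le1$ when $R\le D_0$, and from Proposition 12 when $R>D_0$.

Let $R\ne R_0$. By (15) and Proposition 10,

$$\frac\ell n\to(R-D_0)^++\min\{\theta_1,\,D_0-R+E_R\}=\min\{\theta_1+(R-D_0)^+,\,\theta_2\}=\min\{\theta_1,\theta_2\}$$

in probability. The last equality holds because $\theta_2\le\theta_1$ when $R>D_0$.

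Let $R=R_0$. The same limit holds conditionally on $W_1>0$, an event whose probability tends to $1-1/e$. Conditionally on $W_1=0$, the limit is $\theta_1+(R-D_0)^+$. This equals $\theta_1$, because $\theta_1<\infty$ forces $Q_0[q_1>0]=1$ and hence $D_0\ge R_0$.

Let $\theta$ denote the right-hand side of (3). In every case covered by (3), we have shown that

$$\limsup_{n\to\infty}\Pr[\ell<nx]<\alpha\quad\text{for }x<\theta,\qquad\liminf_{n\to\infty}\Pr[\ell<nx]>\alpha\quad\text{for }x>\theta.$$

For $x<\theta$, the deterministic test that declares $\mathsf H_0$ when $\ell\ge nx$ therefore meets the constraint for large $n$. Its error probability under $\mathsf H_1$ is at most $e^{-nx}$. For $x>\theta$, (12) gives $\beta_n(\alpha)\ge ce^{-nx}$. This proves Theorem 1.

## 6 Proof of the Refined Asymptotics

Assume (H1) and (H2). Then $T$ is finite, and (15) gives

$$\{\ell<x\}=\big\{e^T+W_0<e^x(e^{T-S}+W_1)\big\}.\tag{19}$$

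Call an event *likely* if its probability is $1-O(1/n)$. The event $\omega_n\le n$ is likely by Markov's inequality. The event $|\log\zeta_n|\le s^{-1}\log n$ is likely by Proposition 11. Let $\xi_n$ equal $\log\zeta_n$ on the latter event and $0$ elsewhere. Then $\xi_n$ is independent of $(S,T)$, and $\mathbb E\xi_n^2=O(1)$.

Suppose $R\le D_0$. Then

$$\log c_n=n(D_0-\theta_2)-\kappa\log n.\tag{20}$$

For each fixed $\delta>0$, Chebyshev's inequality shows that $|S-n\theta_1|\le\delta n$ and $|T-nD_0|\le\delta n$ are likely. Consequently,

$$e^{T-S}\le W_1/n\ \text{ is likely if }\theta_2<\theta_1.\tag{21}$$

If $R=D_0$ and $\theta_1=\theta_2$, then both $Q_0$ and $P_s$ attain $E_R$. Strict convexity of relative entropy gives $Q_0=P_s$. Here $s<1$, since $Q_0=P_1$ would give $V_1=0$. By (4), $T=s(T-S)-n\psi(s)$. Together with (16), this yields

$$e^{T-S}/c_n=n^\kappa e^{T'/s}\qquad\text{if }R=D_0\text{ and }\theta_1=\theta_2.\tag{22}$$

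In regimes (a), (b), and (d), we write $x=a_n+y$, and all estimates are uniform for $|y|\le\log n$.

**Regime (a).** Take $a_n=n\theta_1+\sqrt{nV_1}z$. Define $H_n^*$ like $H_n$, with $S$ in place of $\ell$. By (10), $H_n^*$ satisfies (14), so $\beta_n^*(\alpha)\asymp e^{-a_n}/\sqrt n$. An observer of the outlier alone can simulate the ensemble, so $\beta_n(\alpha)\ge\beta_n^*(\alpha)$.

For the reverse bound, let $\pi_n(y)=\Pr[e^xW_1>W_0+e^T/n]$. Outside this event, (19) shows that $\ell<x$ implies $S<x+2/n$. Thus

$$H_n(y)\le H_n^*(y+2/n)+\sqrt n\,\pi_n(y).\tag{23}$$

If $\theta_1<\theta_2$, then (20) gives $e^xW_1=\zeta_n\exp\{n(D_0+\theta_1-\theta_2)+O(\sqrt n)\}$. Hence $\pi_n(y)=O(1/n)$.

If $R=D_0$ and $\theta_1=\theta_2$, then $e^xW_1=e^{nR}\zeta_nn^{-\kappa}e^{\sqrt{nV_1}z+y}$ and $\kappa s=\frac12$. Propositions 11 and 12 give

$$\pi_n(y)\le\Pr[\omega_n\le c_0]+\Pr\big[\zeta_n>c_0n^\kappa e^{-\sqrt{nV_1}z-y}\big]\le\frac1n+\frac C{\sqrt n}\,e^{s(\sqrt{nV_1}z+y)}.$$

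This is again $O(1/n)$ when $\alpha<1/2$. When $\alpha=1/2$, it is at most $1/n+Ce^{sy}/\sqrt n$.

In all these cases, (23) shows that $H_n$ is negative below a fixed point. Inserting (23) into (13) gives

$$\sqrt n\,e^{a_n}\beta_n(\alpha)\le e^{2/n}\sqrt n\,e^{a_n}\beta_n^*(\alpha)+r_n.$$

Here $r_n=O(n^{-1/2})$, except when $R=D_0$ and $\alpha=1/2$. In that case $r_n=O(1)$, because $e^{(s-1)y}$ is integrable at $+\infty$. Both theorems follow in regime (a).

**Regime (b).** Take $a_n=n\theta_2+\sqrt{nV_2}z+\kappa\log n$. By (20), it is likely that

$$\log(e^xW_1)=nD_0+\sqrt{nV_2}z+y+\xi_n.$$

The right-hand side exceeds $nR+c\sqrt n$, since either $R<D_0$ or $z>0$. So $W_0\le e^xW_1/n$ is likely. Combining this with (19) and (21), we find that on a likely event

$$T<\log(e^xW_1)-\tfrac2n\ \Longrightarrow\ \ell<x\ \Longrightarrow\ T<\log(e^xW_1)+\tfrac2n.$$

Condition on $\xi_n$ and apply (10) to $T-nD_0$. It follows that $H_n(y)$ lies between the two quantities

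$$\frac{\varphi(z)}{\sqrt{V_2}}\Big(\mathbb E\rho_n\big(y+\xi_n\pm\tfrac2n\big)+\chi\Big)+o(1).\tag{24}$$

Since $\mathbb E|\xi_n|=O(1)$, condition (14) holds. This proves (5).

To prove (8), pass to a subsequence as in part 3 of Proposition 11. In the lattice case, refine it so that the lattices defining $\rho_n$ converge modulo their span. Let $\rho$ be the midpoint function of the limiting lattice, or the identity in the nonlattice case.

For all but countably many $y$, the variable $y+\log Z$ almost surely avoids the discontinuities of $\rho$. Also, $\xi_n$ and $\log Z_n$ have bounded second moments. For such $y$, the expectations in (24) and $\mathbb E\rho_n(y+\log Z_n)$ therefore all converge to $\mathbb E\rho(y+\log Z)$.

By dominated convergence, the integral in (13) and $\varphi(z)J_n/\sqrt{V_2}$ have the same positive finite limit. Every subsequence has such a further subsequence, so (8) follows.

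**Regime (c).** Whenever $R\ge D_0$, we have $c_ne^{-nR}=n^{-\kappa}e^{-n\theta_2}$, and (12) becomes

$$\beta_n(\alpha)=n^{-\kappa}e^{-n\theta_2}\int_0^\infty\big(\Pr[\Lambda_n>u]-\alpha\big)^+du,\qquad\Lambda_n\triangleq\frac{e^{T-S}/c_n+\zeta_n}{e^{T'}+\omega_n}.\tag{25}$$

Pass to a subsequence as in part 3 of Proposition 11. There are three cases.

*Case 1: $R>D_0$.* In probability, $e^{T'}\to0$ and $\omega_n\to1$. Also $e^{T-S}/c_n\to0$, because $D_0-\theta_1<R-E_R$. So $\Lambda_n$ converges in law to $Z$.

*Case 2: $R=D_0$, $\theta_2<\theta_1$, and $\alpha<1/2$.* Now $\omega_n\to\frac12$, and $e^{T-S}/c_n\to0$ by (21). The events $T'>n^{1/4}$ and $T'<-n^{1/4}$ are independent of $\zeta_n$, and each has probability tending to $\frac12$. So the limit law of $\Lambda_n$ is the equal mixture of $0$ and $2Z$.

*Case 3: $R=D_0$, $\theta_2=\theta_1$, and $\alpha>1/2$.* Use (22) and $s<1$. On $T'>n^{1/4}$ we have $\Lambda_n\to\infty$, while on $T'<-n^{1/4}$ we have $e^{T-S}/c_n\to0$. So the limit law is the equal mixture of $\infty$ and $2Z$.

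In each case the limiting mass at $\infty$ is less than $\alpha$. The integrand in (25) thus vanishes beyond a fixed point, and bounded convergence applies. After substituting $u=2v$ in Cases 2 and 3, the limit of the integral is

$$\int_0^\infty\big(\Pr[Z>v]-\alpha'\big)^+dv\in(0,\infty).$$

This is also the limit of $I_n(\alpha')$. As before, (9) and (5) follow.

**Regime (d).** Since $R<D_0$, it is likely that $e^{-T}W_0\le1$. On this event, (15) shows that $\ell$ is within $\log2$ of $\min\{S,T-\log W_1\}$. By (20), it is likely that

$$T-\log W_1=n\theta_1+(T-nD_0)+\kappa\log n-\xi_n.$$

Let $F_\eta(u)=\Pr[\min\{G_1,G_2+\eta\}<u]$. This function is Lipschitz in $(u,\eta)$ because $V_1,V_2>0$. Take $\eta_n=\kappa n^{-1/2}\log n$ and $a_n=n\theta_1+\sqrt n\,b(\eta_n)$. Condition on $\xi_n$, apply the bivariate Berry-Esseen bound, and use $\mathbb E|\xi_n|=O(1)$. We obtain

$$H_n(y)=\sqrt n\,\Big(F_{\eta_n}\big(b(\eta_n)+y/\sqrt n\big)-\alpha\Big)+O(1).$$

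To verify (14), it remains to bound the slope of $F_\eta$ from below near $b(\eta)$, uniformly for $0\le\eta\le1$.

Gaussian measures are log-concave [22], and $1-F_\eta(u)$ is the Gaussian measure of a quadrant translated by $(u,u)$. Hence $k_\eta=-\log(1-F_\eta)$ is convex. Fix $u_0$ with $F_0(u_0)\le\alpha/2$. Then $F_\eta(u_0)\le\alpha/2$ and $b(\eta)\le b(0)+1$.

By the Lipschitz bound, $3\alpha/4\le F_\eta\le(1+\alpha)/2$ on a neighborhood of $b(\eta)$ of fixed radius. Almost everywhere on that neighborhood,

$$F_\eta'(u)=\big(1-F_\eta(u)\big)k_\eta'(u)\ge\frac{1-\alpha}2\cdot\frac{k_\eta(u)-k_\eta(u_0)}{u-u_0}\ge c.$$

Thus (14) holds, and (5) follows.

**Regime (e).** Here $R=D_0$, $\theta_2<\theta_1$, and $\alpha=\frac12$. We show that the integral in (25) is of exact order

$$n^{-1/2}\,v_n\big(1+\log(1/v_n)\big).\tag{26}$$

This is $n^{-1/2}$ if $s=1$, and is of order $n^{-1/2}(\log n)^{1-1/s}\log\log n$ if $s<1$. So (26) implies (5).

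*Upper bound.* By (21) and Proposition 12, it is likely that $\Lambda_n\le2\zeta_n/(e^{T'}+c_0)$. On this event, $\Lambda_n>u$ implies both $\zeta_n>c_0u/2$ and $T'<\log(2\zeta_n/u)$.

The Berry-Esseen bound gives $\Pr[T'<t]\le\frac12+C(1+t^+)/\sqrt n$ for all $t$. Proposition 11 gives $\mathbb E(\log\zeta_n)^+=O(1)$. Conditioning on $\zeta_n$, we get, for all $u>0$,

$$\Pr[\Lambda_n>u]-\frac12\le-\frac12\Pr\Big[\zeta_n\le\frac{c_0u}2\Big]+\frac{C\big(1+(\log\frac1u)^+\big)}{\sqrt n}.$$

At $u=u_n\triangleq2C_1v_n/c_0$, the right-hand side is negative by part 2 of Proposition 11. So the integrand in (25) vanishes for $u\ge u_n$. Integrating the last term over $(0,u_n)$ gives at most a constant times (26).

*Lower bound.* Let $u=c_2v_n$ with $0<c_2\le c_1/4$. By Propositions 11 and 12, the event $\{\zeta_n>c_1v_n,\ \omega_n\le2\}$ has probability $1-O(n^{-1/2})$. On this event $u\omega_n<\zeta_n/2$, so $T'<\log(\zeta_n/(2u))$ implies $\Lambda_n>u$. Applying (10) with $z=0$ and averaging over $\xi_n$ gives

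$$\Pr[\Lambda_n>u]-\frac12\ge\frac{\log(1/u)}{\sqrt{2\pi nV_2}}-\frac C{\sqrt n},$$

where $C$ does not depend on $c_2$. If $c_2$ is small enough, the right-hand side is at least $c\,(1+\log(1/v_n))/\sqrt n$. The integrand in (25) is nonincreasing, so its integral over $(0,c_2v_n)$ is at least a constant times (26).

This completes the proof of Theorems 3 and 4.

## 7 Final Remarks

Some boundary cases remain open. Theorem 1 omits the single pair $(R,\alpha)=(R_0,1-1/e)$. There, monotonicity in $\alpha$ only places the limit points of $-\frac1n\log\beta_n(\alpha)$ between the two values in (3). In regime (d), and at $R=D_0$ with $\alpha=1/2$, we have found the order of the error probability but not its constant. When (H1) or (H2) fails, we have determined only the exponent.

The problem of [4] was motivated by random binning in distributed hypothesis testing [5], where the outlier is conditionally IID given side information. The likelihood ratio there is again built from sums over many candidate sequences. However, the side information affects both the outlier's contribution and those sums, so the independence used in Section 6 holds only conditionally. It would be interesting to find the analogue of Theorem 3 in that setting.
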